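\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\begin{document}

\title{An Elementary Proof of Identifiability for Generative\\
Drifting in the Companion-Elliptic Kernel Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A drifting model compares generated samples with data through the difference of two mean-shift fields. Lee and Chun proved that for companion-elliptic kernels, which include the Gaussian, Laplace and Mat\'ern kernels, this difference vanishes identically only when the two distributions are equal. Their proof uses the DiPerna--Lions theory of transport equations. We prove the same theorem, for arbitrary Borel probability measures in every dimension, with the fundamental theorem of calculus in place of that theory. At equilibrium, a Wronskian current vanishes wherever its divergence does, and integrating along coordinate lines between the zeros of the divergence shows that both vanish everywhere. We then deduce the theorem for blockwise product kernels from the case of a single block by freezing the other variables.
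\end{abstract}

\section{Introduction}

\subsection{Generative drifting}

\noindent Deng et al.~\cite{deng} train a one-step generator by repeatedly displacing its samples along a vector field that depends on the data law $p$ and the current model law $q$. For a kernel $\kappa:\R^d\to(0,\infty)$ and a probability measure $r$, let
\[
u_r^\kappa(x):=\int\kappa(x-y)\,r(dy),
\qquad
w_r^\kappa(x):=\int(y-x)\,\kappa(x-y)\,r(dy).
\]
The \emph{drifting field} is
\begin{equation}\label{eq:field}
V_{p,q}^\kappa:=\frac{w_p^\kappa}{u_p^\kappa}-\frac{w_q^\kappa}{u_q^\kappa},
\end{equation}
defined at the points where these integrals converge absolutely. The kernel used in \cite{deng} is the Laplace kernel $e^{-\norm z/\tau}$.

\subsection{Problem formulation and main results}

\noindent If the field is zero, no sample moves. The identifiability problem asks whether this can happen with $q\ne p$. Lee and Chun \cite[Theorems 3.7 and 3.17]{lee} proved that
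\[
V_{p,q}^\kappa\equiv0\quad\Longrightarrow\quad p=q
\]
for all Borel probability measures $p,q$ on $\R^d$, whenever $\kappa$ is companion-elliptic (Assumption~\ref{ass:ce}) or a product of such kernels over blocks of coordinates (Assumption~\ref{ass:block}). We give short, self-contained proofs of both statements, in Theorems~\ref{thm:main} and~\ref{thm:block}. As in \cite{lee}, no density, moment or support condition is placed on $p$ or $q$.

The idea is the following. One builds from $p$ and $q$ a continuous function $S$ and a $C^1$ vector field $J$, and the task is to show that both are zero. The structure of the kernel makes $S$ a constant multiple of $\nabla\cdot J$. The hypothesis $V_{p,q}^\kappa\equiv0$ makes $J$ vanish wherever $S$ does. Thus no flux crosses the boundary of $\{S>0\}$, the integral of $S$ over this set is zero, and the set is empty. The same holds for $\{S<0\}$. These sets may have very irregular boundaries, but every component of $J$ vanishes there, so the integration can be done one coordinate line at a time.

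\subsection{Related work}

\noindent For the Gaussian kernel, \eqref{eq:field} is a multiple of $\nabla\log(u_p^\kappa/u_q^\kappa)$, and identifiability reduces at once to deconvolution; see, for example, \cite{kazanskii,lai}. Franz et al.~\cite{franz} obtain a similar reduction for other kernels by changing the denominators in \eqref{eq:field}, and Esteban-Casadevall et al.~\cite{esteban} do so by changing the numerators. Those arguments are short, but they concern different fields. For the field \eqref{eq:field} and the full companion-elliptic class, the only earlier proof we know is that of Lee and Chun. It is also the result cited in later work on finite observations \cite{andersson} and on convergence rates \cite{stephanovitch}.

We keep the algebraic part of their argument. The companion potential, the Wronskian current $J$, the identities \eqref{eq:div} and \eqref{eq:zero}, and the Fourier argument of Lemma~\ref{lem:fourier} all come from \cite{lee}, and we derive them again here. Lemma~\ref{lem:lines} is a form of the classical divergence theorem for fields with zero boundary values. Multiplying an equation by a sign function is also a standard device, familiar from Kato's inequality \cite{kato} and from $L^1$ estimates for elliptic equations \cite{brezis}. Our contribution consists of two observations: this calculus lemma replaces all of the transport theory in the identifiability proof, and the product case follows from the statement of the single-block theorem.

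\section{Notation and preliminary facts}

\noindent We write $\mathcal P(\R^d)$ for the Borel probability measures on $\R^d$, where $d\ge1$, and $\norm\cdot$ for the Euclidean norm. The space $C_0$ consists of the continuous functions that tend to zero at infinity; such functions are bounded. We set $\sgn0=0$, and we drop the superscript $\kappa$ when only one kernel is present. Besides Fubini's theorem, we need the following textbook facts \cite{folland}, in which $r\in\mathcal P(\R^d)$.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item If $f$ is bounded and continuous, so is $f*r$. The convolution also inherits from $f$ strict positivity, membership in $C_0$, and membership in $L^1$; in the last case $\int f*r=\int f$. If moreover $f\in C^1$ and $\nabla f$ is bounded, then $\nabla(f*r)=(\nabla f)*r$.
\item For $f\in L^1$, let $\widehat f(\xi)=\int e^{-i\langle z,\xi\rangle}f(z)\,dz$. This function is continuous, and $\widehat{\partial_jf}=i\xi_j\widehat f$ as tempered distributions. If also $zf\in L^1$, then $\widehat f\in C^1$ and $\nabla\widehat f=-i\,\widehat{zf}$.
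\item The transform $\widehat r(\xi)=\int e^{-i\langle y,\xi\rangle}r(dy)$ determines $r$, and $\widehat{f*r}=\widehat f\,\widehat r$ for $f\in L^1$.
\end{enumerate}

\section{Identifiability}

\subsection{Identifiability in the companion-elliptic class}

\noindent We first recall the class of kernels. Three short lemmas then lead to the theorem.

\begin{assumption}[Companion-elliptic class]\label{ass:ce}
The kernel $\kappa:\R^d\to(0,\infty)$ has a companion $\eta:\R^d\to(0,\infty)$ of class $C^2$ with the following properties.
\begin{enumerate}[label=(CE\arabic*),leftmargin=3.6em]
\item The functions $\kappa,\eta,\nabla\eta$ belong to $C_0\cap L^1$, and $\nabla^2\eta$ is bounded.
\item For some constants $c_1,c_2,\lambda_0>0$ and $\lambda_1\ge0$,
\begin{equation}\label{eq:ce}
c_1\nabla\eta(z)=-z\kappa(z),
\qquad
\lambda_0\eta(z)-\lambda_1\Delta\eta(z)=c_2\kappa(z)
\qquad(z\in\R^d).
\end{equation}
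\end{enumerate}
\end{assumption}

\noindent This is \cite[Assumption 3.2]{lee} without the condition $\kappa\in W^{1,1}$, which we never use. A Gaussian kernel is its own companion, with $\lambda_1=0$. For the Laplace kernel $\kappa(z)=e^{-\norm z/\tau}$, take $\eta(z)=(1+\norm z/\tau)\kappa(z)$. Then
\[
\tau^2\nabla\eta=-z\kappa,
\qquad
\tau^2\nabla^2\eta=\Bigl(\frac{zz^{\top}}{\tau\norm z}-I\Bigr)\kappa,
\qquad
\eta-\tau^2\Delta\eta=(d+1)\kappa,
\]
where $zz^\top/\norm z$ is extended continuously by $0$ at the origin. The class consists of the positive multiples of Gaussian and Mat\'ern kernels \cite[Section 3.2]{lee}, but the proofs below do not depend on that classification. Assumption~\ref{ass:ce} is in force for the rest of this subsection.

\begin{lemma}[Companion identities]\label{lem:companion}
Let $r\in\mathcal P(\R^d)$ and $\Psi_r:=\eta*r$. The integrals defining $u_r$ and $w_r$ converge absolutely at every point. The functions $u_r$ and $\Psi_r$ are strictly positive and lie in $C_0\cap L^1$, and $\Psi_r$ is $C^2$ with bounded first and second derivatives. Moreover,
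\begin{equation}\label{eq:companion}
w_r=c_1\nabla\Psi_r,
\qquad
\lambda_1\Delta\Psi_r=\lambda_0\Psi_r-c_2u_r.
\end{equation}
\end{lemma}

\begin{proof}
The integrals converge because $\kappa$ and $z\kappa=-c_1\nabla\eta$ are bounded. The stated properties follow from (F1), and \eqref{eq:companion} is \eqref{eq:ce} convolved with $r$.
\end{proof}

As in \cite{lee}, the proof has two stages: from $V_{p,q}\equiv0$ to $u_p=u_q$, and from there to $p=q$. The next lemma is the tool for the first stage.

\begin{lemma}[Integration between zeros]\label{lem:lines}
Let $S:\R^d\to\R$ be continuous, and let $h\in C^1(\R^d)\cap C_0(\R^d)$ vanish wherever $S$ does. If $\partial_jh\in L^1(\R^d)$, then
\[
\int_{\R^d}\sgn(S)\,\partial_jh\,dx=0.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to integrate along a line, parallel to the $j$-th axis, on which $\partial_jh$ is integrable. On this line, the components of the open set $\{S\ne0\}$ are at most countably many intervals, and $\sgn(S)$ is constant on each. The function $h$ tends to $0$ at both ends of each interval: a finite endpoint is a zero of $S$, and at an infinite endpoint we use $h\in C_0$. By the fundamental theorem of calculus, each interval contributes $0$.
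\end{proof}

For the second stage, we need to know that $\widehat\kappa$ has no zeros.

\begin{lemma}[Positivity of the Fourier transform]\label{lem:fourier}
We have $\widehat\kappa(\xi)>0$ for every $\xi\in\R^d$.
\end{lemma}

\begin{proof}
Since $z\kappa=-c_1\nabla\eta\in L^1$, (F2) turns \eqref{eq:ce} into the identities of continuous functions
\[
\nabla\widehat\kappa=-c_1\xi\,\widehat\eta,
\qquad
(\lambda_0+\lambda_1\norm\xi^2)\,\widehat\eta=c_2\widehat\kappa.
\]
For fixed $\xi$, the function $g(t):=\widehat\kappa(t\xi)$ therefore solves $g'=-ag$, where $a(t)=c_1c_2t\norm\xi^2/(\lambda_0+\lambda_1t^2\norm\xi^2)$. As $g(0)=\int\kappa>0$, we get $\widehat\kappa(\xi)=g(0)\exp(-\int_0^1a)>0$.
\end{proof}

\begin{theorem}[Field identifiability in the companion-elliptic class]\label{thm:main}
Let $\kappa$ satisfy Assumption~\ref{ass:ce}, and let $p,q\in\mathcal P(\R^d)$. Then $V_{p,q}^\kappa$ is defined everywhere, and $V_{p,q}^\kappa\equiv0$ implies $p=q$.
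\end{theorem}

\begin{proof}
The field is defined everywhere by Lemma~\ref{lem:companion}. Put
\[
S:=\Psi_pu_q-\Psi_qu_p,
\qquad
J:=\Psi_q\nabla\Psi_p-\Psi_p\nabla\Psi_q.
\]
The potentials $\Psi_p,\Psi_q$ lie in $C_0\cap L^1$ and have bounded continuous first and second derivatives. Hence $S$ is continuous, each component $J_j$ lies in $C^1\cap C_0$, and
\[
\partial_jJ_j=\Psi_q\,\partial_j^2\Psi_p-\Psi_p\,\partial_j^2\Psi_q\in L^1
\qquad(j=1,\dots,d).
\]
Summing over $j$ and using the second identity in \eqref{eq:companion}, we obtain
\begin{equation}\label{eq:div}
\lambda_1\nabla\cdot J=c_2S.
\end{equation}
Now suppose $V_{p,q}\equiv0$. By the first identity in \eqref{eq:companion}, this says $u_q\nabla\Psi_p=u_p\nabla\Psi_q$, so
\begin{equation}\label{eq:zero}
u_qJ=-S\,\nabla\Psi_q.
\end{equation}
Since $u_q>0$, each $J_j$ vanishes wherever $S$ does. By \eqref{eq:div} and Lemma~\ref{lem:lines},
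\[
c_2\int_{\R^d}|S|\,dx
=\lambda_1\sum_{j=1}^d\int_{\R^d}\sgn(S)\,\partial_jJ_j\,dx
=0.
\]
Thus $S\equiv0$, and $J\equiv0$ by \eqref{eq:zero}.

The first of these equalities says that $u_p/u_q=\Psi_p/\Psi_q$. The second says that this ratio is constant, because $\nabla(\Psi_p/\Psi_q)=J/\Psi_q^2$. The constant is $1$, since $\int u_p=\int\kappa=\int u_q$. Therefore $\widehat\kappa\,\widehat p=\widehat\kappa\,\widehat q$, and $p=q$ by Lemma~\ref{lem:fourier} and (F3).
\end{proof}

\begin{remark}[Comparison with the transport argument]
After reaching \eqref{eq:div} and \eqref{eq:zero}, Lee and Chun treat $\lambda_1=0$ separately. For $\lambda_1>0$ they eliminate $J$, which gives the equation $S+\lambda_1\nabla\cdot(bS)=0$ with $b=\nabla\Psi_q/(c_2u_q)$. They then check that $b\in W^{1,1}_{\mathrm{loc}}$, introduce a time variable, apply the DiPerna--Lions renormalization theorem \cite{diperna} to smooth approximations of the absolute value, and prove conservation of mass with a cutoff at infinity. Lemma~\ref{lem:lines} replaces all of these steps and covers both cases. Renormalization is designed for solutions that are merely measurable. Here $S$ is continuous and the flux $bS=-J/c_2$ is $C^1$, so no derivative of $b$ is needed.
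\end{remark}

\subsection{Identifiability in the block-separable companion-elliptic class}

\noindent We turn to product kernels, such as $e^{-(|z_1|+\dots+|z_d|)/\tau}$. In \cite[Appendix A]{lee}, these are handled by constructing a potential for each block, establishing its Sobolev regularity, and repeating the transport argument. We use instead that, once the other variables are frozen, each block of the field is itself a drifting field.

\begin{assumption}[Block-separable companion-elliptic class]\label{ass:block}
There is a decomposition $\R^d=\R^{d_1}\times\dots\times\R^{d_M}$, with points written $z=(z^{(1)},\dots,z^{(M)})$, such that
\[
\kappa(z)=\prod_{\alpha=1}^M\kappa_\alpha(z^{(\alpha)})
\]
and each $\kappa_\alpha$ satisfies Assumption~\ref{ass:ce} on $\R^{d_\alpha}$.
\end{assumption}

\begin{theorem}[Field identifiability in the block-separable class]\label{thm:block}
Let $\kappa$ satisfy Assumption~\ref{ass:block}, and let $p,q\in\mathcal P(\R^d)$. Then $V_{p,q}^\kappa$ is defined everywhere, and $V_{p,q}^\kappa\equiv0$ implies $p=q$.
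\end{theorem}

\begin{proof}
Each $\kappa_\alpha$ and each $z^{(\alpha)}\kappa_\alpha$ is bounded. Hence $\kappa$ and $z\kappa$ are bounded, and the field is defined everywhere. Suppose that it vanishes identically.

Fix a block $\alpha$, and freeze $x^{(\beta)}$ for all $\beta\ne\alpha$. The weight
\[
\omega(y):=\prod_{\beta\ne\alpha}\kappa_\beta(x^{(\beta)}-y^{(\beta)})
\]
is positive, continuous and bounded. For $r=p,q$, let $Z_r:=\int\omega\,dr\in(0,\infty)$, and let $\widetilde r\in\mathcal P(\R^{d_\alpha})$ be the law of $y^{(\alpha)}$ under the probability measure $Z_r^{-1}\omega(y)\,r(dy)$. Directly from the definitions, for every value of $x^{(\alpha)}$,
\[
u_r^\kappa(x)=Z_r\,u_{\widetilde r}^{\kappa_\alpha}(x^{(\alpha)}),
\qquad
\bigl(w_r^\kappa(x)\bigr)^{(\alpha)}=Z_r\,w_{\widetilde r}^{\kappa_\alpha}(x^{(\alpha)}).
\]
The factors $Z_r$ cancel in \eqref{eq:field}, so $V_{\widetilde p,\widetilde q}^{\kappa_\alpha}\equiv0$. Theorem~\ref{thm:main} gives $\widetilde p=\widetilde q$. Consequently $u_p^\kappa(x)/u_q^\kappa(x)=Z_p/Z_q$, which does not depend on $x^{(\alpha)}$.

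This holds for every block and every choice of the frozen variables, so $u_p^\kappa/u_q^\kappa$ is constant on $\R^d$. Both functions have integral $\int\kappa$, so they are equal and $\widehat\kappa\,\widehat p=\widehat\kappa\,\widehat q$. Finally, $\widehat\kappa(\xi)=\prod_\alpha\widehat{\kappa_\alpha}(\xi^{(\alpha)})>0$ by Lemma~\ref{lem:fourier}, and (F3) gives $p=q$.
\end{proof}

\section{Conclusion}

The identifiability theorem of Lee and Chun needs only their two Wronskian identities, integration along lines, and Fourier uniqueness. Its extension to product kernels needs no further regularity estimates. We have not revisited their classification of kernels or their stability bounds. Our proof still relies on the second-order relation in \eqref{eq:ce}, through \eqref{eq:div}, so it does not answer their question of whether identifiability holds for general kernels with positive Fourier transform.

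\end{document}
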